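\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\DT}{\overline{D_T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{Global Convergence of Adjoint-Optimized Fully Nonlinear\\ Neural PDEs from Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

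\begin{document}
\maketitle

\begin{abstract}
\noindent
An unknown source term in a partial differential equation (PDE) can be modeled by a neural network and fitted to data by adjoint gradient descent. Riedl, Sirignano and Spiliopoulos proved that, at infinite width, the trained solution converges weakly to the data if the PDE is semilinear and the data are known everywhere. We remove both restrictions. Weak convergence holds along classical solutions of fully nonlinear uniformly parabolic equations, with data given on an arbitrary finite measure, such as a subdomain, a final-time snapshot or a set of sensors. For finitely many measurements the loss decays exponentially. For a class that includes regularized Hamilton--Jacobi--Bellman equations, the loss tends to zero for every observation measure, with rates for H\"older continuous data. These two results extend to wide finite networks. We also show that weak convergence cannot be upgraded in general: for a heat equation with a gradient nonlinearity, observed over time at one point, the loss can stay bounded away from zero. The main tool is a bound on the $L_1$ norm of the adjoint that is uniform over all linearizations of the PDE.
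\end{abstract}

\section{Introduction}

A common strategy in scientific machine learning is to keep the known part of a physical model as a PDE and to let a neural network (NN) stand in for the unknown part \cite{DIX,SMS}. The resulting NN-PDE is fitted to measurements by gradient descent, and each gradient is obtained from an adjoint equation. If the PDE is nonlinear, the loss is a non-convex function of the NN output. Overparameterization alone then does not explain why training should succeed.

For linear elliptic equations, convergence in a time-averaged sense was shown by Sirignano, MacArt and Spiliopoulos \cite{SMS}. The closest work to ours is that of Riedl, Sirignano and Spiliopoulos \cite{RSS}. They consider $\partial_tu+\mathcal Lu-q(u)=g$ with $q_u$ and $q_{uu}$ bounded, an infinitely wide NN $g$, and a target known on the whole time-space domain. Their main result \cite[Theorem~1.3]{RSS} is that the solution converges weakly in $L_2$ to the target. It leaves two cases open. The first is a nonlinearity that involves derivatives of $u$. For fully nonlinear equations, \cite[Theorem~9.4]{RSS} identifies the limit of training only under the hypothesis that the solution and the adjoint converge strongly. The second is partial observation, which is the usual situation in experiments.

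We treat both cases together. Write $z=(t,x)\in D_T=(0,T)\times D$ and $\D u=(u,\nabla_xu,\nabla_x^2u)$, and consider the fully nonlinear parabolic problem
\begin{equation}\label{eq:pde}
\begin{aligned}
\CP[u]:=\partial_tu-F(z,\D u)&=g &&\text{in }D_T,\\
u&=0&&\text{on }[0,T]\times\partial D,\\
u&=f&&\text{on }\{0\}\times D.
\end{aligned}
\end{equation}
The data consist of a finite measure $\m$ on $(0,T]\times D$, which records where $u$ is observed, and a target $h\in L_2(\m)$. The loss is
\begin{equation}\label{eq:loss}
\J=\frac12\int(u-h)^2\,d\m .
\end{equation}
The linearization of \eqref{eq:pde} at $u$ is
\begin{equation}\label{eq:lin}
L_uv=\partial_tv-a:\nabla^2_xv-b\cdot\nabla_xv-b_0v,\qquad (b_0,b,a)=F_\xi(z,\D u),
\end{equation}
where $F_\xi$ is the derivative of $F$ in its second argument. The adjoint $\uh$ solves
\begin{equation}\label{eq:adj}
-\partial_t\uh-\sum_{i,j}\partial^2_{x_ix_j}(a^{ij}\uh)+\sum_i\partial_{x_i}(b^i\uh)-b_0\uh=(u-h)\,\m
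\end{equation}
with zero terminal and lateral data, in the sense of Definition~\ref{def:sol}.

The NN and the algorithm are those of \cite{RSS}. For $\omega=(w,\eta)\in\R^{d+1}\times\R$ let $\sigma_\omega(z)=\sigma(w\cdot z+\eta)$ and $\sigma'_\omega(z)=\sigma'(w\cdot z+\eta)$. Fix $\beta\in(1/2,1)$. The parameters $\theta=(c^i,\omega^i)_{i\le N}$ are initialized i.i.d.\ with law $\mu_0$, and
\begin{equation}\label{eq:gd}
g^N_\theta=\frac1{N^\beta}\sum_{i=1}^Nc^i\sigma_{\omega^i},\qquad
\frac{d\theta_\tau}{d\tau}=-\alpha_\tau N^{2\beta-1}\int_{D_T}\uh_\tau\,\nabla_\theta g^N_{\theta_\tau}\,dz .
\end{equation}
The learning rate is positive and locally integrable, and the effective training time $s=s(\tau)=\int_0^\tau\alpha_{\tau'}\,d\tau'$ tends to infinity. With the neural tangent kernel \cite{JGH}
\[
B(z,z';\mu)=\int\big[\sigma_\omega(z)\sigma_\omega(z')+c^2\sigma'_\omega(z)\sigma'_\omega(z')(z\cdot z'+1)\big]\,d\mu(c,\omega)
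\]
and the integral operator $T_{B}$ with kernel $B$, the infinite-width dynamics is
\begin{equation}\label{eq:limit}
g_\tau=-\int_0^\tau\alpha_{\tau'}\,T_{B_0}\uh_{\tau'}\,d\tau',\qquad B_0=B(\mu_0).
\end{equation}

Assumptions~\ref{ass:A} and~\ref{ass:B} below are in force throughout. They require $F$ to be uniformly elliptic with a bounded continuous derivative $F_\xi$. Our results concern every training trajectory in the sense of Definition~\ref{def:traj}. Trajectories exist in the setting of \cite{RSS}, and Proposition~\ref{prop:exist} constructs them for $F$ convex or concave in the Hessian.

\begin{theorem}[Global convergence of fully nonlinear NN-PDEs]\label{thm:main}
Along every infinite-width training trajectory the loss $\J_\tau$ is non-increasing, and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item As $\tau\to\infty$, $u_\tau\rightharpoonup h$ in $L_2(\m)$ and $\uh_\tau\to0$ in $L_1(D_T)$.
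\item If $\m$ has finite support, then $\J_\tau\le e^{-\kappa s}\J_0$ for some $\kappa>0$.
\item If Assumption~\ref{ass:E} holds, then $\J_\tau\to0$. Suppose in addition that $\sigma=\tanh$, and that $h$ is H\"older continuous on $\DT$ and has the initial and boundary values in \eqref{eq:pde}. Then there are $C,\kappa>0$ such that, for $s\ge2$,
\[
\J_\tau\le\begin{cases}Cs^{-\kappa}&\text{if $\omega^i_0$ has a density $\ge c(1+|\omega|)^{-k}$ for some $c,k>0$},\\
C(\log s)^{-\kappa}&\text{if $\omega^i_0$ is a non-degenerate Gaussian.}\end{cases}
\]
\end{enumerate}
\end{theorem}

The main case of Assumption~\ref{ass:E} is that $F-F_\xi\cdot\xi$ is bounded. The next result shows that this assumption cannot simply be dropped.

\begin{theorem}[The loss need not vanish]\label{thm:counter}
There is a problem satisfying Assumptions~\ref{ass:A} and~\ref{ass:B}, with $d=1$, the equation $\partial_tu-\partial_x^2u-q(z,\partial_xu)=g$, $f=0$, $h\in C_c^\infty(D_T)$ and $\m$ the length measure on a segment $\{x=0\}$, that has an infinite-width training trajectory with $\J_\tau\ge\frac12$ for all $\tau$.
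\end{theorem}

In this example $h$ itself solves \eqref{eq:pde} with the continuous source $\CP[h]$. The obstruction therefore lies in the training dynamics.

\begin{theorem}[Finite-width networks]\label{thm:finite}
Each of the following statements holds for all width-$N$ training trajectories, on an event of initializations whose probability tends to one as $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\m$ has finite support, then $\J_\tau\le e^{-\kappa s/2}\J_0$ for all $\tau\ge0$, and $\theta_\tau$ converges.
\item If Assumption~\ref{ass:E} holds and $\eps_1>0$ is given, then $\J_\tau\le\eps_1$ whenever $s\ge S$, where $S=S(\eps_1)$ does not depend on $N$.
\end{enumerate}
\end{theorem}

\subsection{Contributions}

Theorem~\ref{thm:main}(i) contains \cite[Theorem~1.3]{RSS}; see Remark~\ref{rem:RSS}. It allows nonlinear dependence on $\nabla u$ and $\nabla^2u$ and any observation measure, and it does not assume that the trajectory converges. It needs no second derivative of the nonlinearity, and the learning rate need not be monotone or square integrable. Parts (ii) and (iii) give convergence of the loss itself. Theorem~\ref{thm:counter} shows that, in the generality of part (i), weak convergence cannot be replaced by strong convergence.

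Among more recent results, Sirignano, Spiliopoulos and Cohen \cite{SSC} prove global convergence of physics-informed NNs for semilinear elliptic equations with bounded nonlinearities in $(u,\nabla u)$, and \cite{RSS2} studies second-order training of physics-informed NNs. There the NN represents the solution and the loss is the PDE residual. In inverse problems, \eqref{eq:limit} is a continuous Landweber method. Its classical theory is local and rests on the tangential cone condition \cite{HNS,KNS}. We know of no earlier global convergence theorem for adjoint training of fully nonlinear equations.

The new estimate behind our results is Proposition~\ref{prop:key}. Several ingredients are borrowed. Its proof combines the Yosida approximation with the Krylov--Safonov estimate \cite{KS}. Estimates that are uniform over all linearizations are familiar from the approximate controllability of semilinear heat equations \cite{FPZ}. Pairing the gradient with the current iterate is standard for Landweber methods \cite{HNS}. The passage to finite width uses the lazy-training bootstrap \cite{DZPS,COB} and, as in \cite{SSC}, the monotonicity of the loss.

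The results have limits. Without convexity or concavity in the Hessian, classical solvability can fail for fully nonlinear equations (cf.\ \cite{NV}), so the existence of the trajectory is then a hypothesis. We do not prove uniqueness of trajectories. We also do not know whether Assumption~\ref{ass:E} can be removed when $\m$ is Lebesgue measure on $D_T$.

\subsection{Organization}

Section~\ref{sec:disc} lists the assumptions and outlines the argument. Sections~\ref{sec:nn} and~\ref{sec:pde} collect the facts needed about the NN and about linear equations. Section~\ref{sec:decay} differentiates the loss, and Section~\ref{sec:key} proves the key estimate. Theorems~\ref{thm:main} and~\ref{thm:finite} are proved in Section~\ref{sec:conv}, and Theorem~\ref{thm:counter} in Section~\ref{sec:counter}. Appendix~\ref{sec:app} constructs training trajectories.

\subsection{Notation}

The parabolic boundary of $D_T$ is $\Gamma_T=(\{0\}\times\overline D)\cup([0,T]\times\partial D)$. We regard $f$ as a function on $\DT$ that is constant in $t$, so the side conditions in \eqref{eq:pde} read $u=f$ on $\Gamma_T$. We write $\|\cdot\|_k$ for the norm of $L_k(D_T)$ and $\langle\phi,\psi\rangle=\int_{D_T}\phi\psi\,dz$. The inner product and norm of $L_2(\m)$ are $(\cdot,\cdot)_\m$ and $\|\cdot\|_\m$. The spaces $C^\gamma$ and $C^k$ refer to the Euclidean variable $z\in\DT$ unless another set is indicated. We put
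\[
p=d+1,\qquad p'=\frac{d+1}{d},\qquad \W=W^{1,2}_{p,\mathrm{loc}}(D_T)\cap C(\DT),\qquad\W_0=\{v\in\W:v|_{\Gamma_T}=0\},
\]
and $\Q(\psi)=\langle\psi,T_{B_0}\psi\rangle$. Constants $C$ may change from line to line. They do not depend on the training time or on $N$.

\begin{definition}[Solution and adjoint]\label{def:sol}
A classical solution of \eqref{eq:pde} is a function $u\in C(\DT)\cap C^{1,2}(D_T)$ that satisfies it pointwise. Its adjoint is the function $\uh\in L_{p'}(D_T)$ with
\begin{equation}\label{eq:dual}
\langle\uh,L_uv\rangle=(u-h,v)_\m\qquad\text{for all }v\in\W_0\text{ with }L_uv\in L_p(D_T).
\end{equation}
\end{definition}

The adjoint exists and is unique by Lemma~\ref{lem:green}.

\begin{definition}[Training trajectory]\label{def:traj}
Let $(g_\tau,u_\tau,\uh_\tau)_{\tau\ge0}$ be such that $u_\tau$ is a classical solution with source $g_\tau$, $\uh_\tau$ is its adjoint, and $\tau\mapsto\uh_\tau$ is weakly continuous in $L_{p'}(D_T)$. It is an infinite-width training trajectory if \eqref{eq:limit} holds. It is a width-$N$ training trajectory if $g_\tau=g^N_{\theta_\tau}$ and \eqref{eq:gd} holds in integrated form.
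\end{definition}

The map $\tau\mapsto s$ is a homeomorphism of $[0,\infty)$. In all proofs we therefore take $\alpha\equiv1$, index trajectories by $s$, and denote $d/ds$ by a dot.

\section{Discussion of the Main Results}\label{sec:disc}

\subsection{Assumptions}

We write $\xi=(\xi_0,\xi_1,\xi_2)$ for the variables that stand for $(u,\nabla u,\nabla^2u)$.

\begin{assumption}[PDE and data]\label{ass:A}\leavevmode
\begin{enumerate}[label=A\arabic*]
\item $D\subset\R^d$ is a bounded domain with $C^2$ boundary, and $f\in C(\overline D)$ vanishes on $\partial D$.
\item $F$ and $F_\xi$ are continuous in $(z,\xi)$, $z\in\DT$. For some $\nu\in(0,1]$ and $K\ge1$,
\[
\nu I\le F_{\xi_2}\le\nu^{-1}I,\qquad|F_{\xi_0}|,\ |F_{\xi_1}|,\ |F(z,0)|\le K.
\]
\item $\m$ is a finite Borel measure on $(0,T]\times D$, and $h\in L_2(\m)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Neural network]\label{ass:B}\leavevmode
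\begin{enumerate}[label=B\arabic*]
\item $\sigma$ is bounded and non-constant, and $\sigma'$ is bounded and Lipschitz.
\item $\mu_0=\mu_c\otimes\mu_\omega$, where $\mu_c$ is centered with compact support and $\mu_\omega$ has support $\R^{d+2}$.
\end{enumerate}
\end{assumption}

The next assumption is used only where it is named. It concerns the defect in Euler's identity for homogeneous functions,
\[
E(z,\xi)=F(z,\xi)-F_\xi(z,\xi)\cdot\xi .
\]

\begin{assumption}[Euler defect]\label{ass:E}
One of the following holds.
\begin{enumerate}[label=E\arabic*]
\item $|E|\le K$.
\item $|E|\le K(1+|\xi_0|)$, $F_{\xi_2}$ depends only on $z$, and $\m$ is Lebesgue measure on $D_T$.
\end{enumerate}
\end{assumption}

\begin{remark}
The main example for E1 is the entropy-regularized Bellman operator
\[
F=\epsilon\log\sum_{j=1}^n\exp\Big(\frac{a_j(z):\xi_2+b_j(z)\cdot\xi_1+c_j(z)\xi_0+l_j(z)}{\epsilon}\Big),\qquad\epsilon>0,
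\]
with H\"older continuous coefficients and uniformly elliptic $a_j$. In terms of the softmax weights $\pi_j$ we have $E=\sum_j\pi_j(l_j-\epsilon\log\pi_j)$, which is bounded. Other examples are $\operatorname{tr}\xi_2+\frac12\sqrt{1+|\xi_2|^2}$ and $\operatorname{tr}\xi_2-\sqrt{1+|\xi_1|^2}$. All three satisfy the conditions on $F$ in Proposition~\ref{prop:exist}.
\end{remark}

\begin{remark}\label{rem:RSS}
Written in non-divergence form, the equation of \cite{RSS} satisfies Assumptions~\ref{ass:A} and~\ref{ass:B}. It also satisfies E2, because $E=q-uq_u$. The solutions constructed in \cite[Appendix~A]{RSS} are classical. Their adjoints lie in $W^{1,2}_2(D_T)$, depend continuously on $\tau$ in $L_2$, and satisfy \eqref{eq:dual} by integration by parts. They therefore form training trajectories in our sense. We include E2 so that Theorem~\ref{thm:main}(iii) covers this whole setting.
\end{remark}

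\subsection{Existence of the NN-PDE Training Dynamics}

\begin{proposition}\label{prop:exist}
Suppose that $F$ is convex in $\xi_2$, or concave in $\xi_2$, and that
\[
|F(z,\xi)-F(z',\xi)|\le K|z-z'|^{\gamma_1}(1+|\xi|)
\]
for some $\gamma_1>0$. Let $f\in C^2(\overline D)$ and $\int|\omega|\,d\mu_\omega<\infty$. Then an infinite-width training trajectory exists, and so does a width-$N$ training trajectory for every $N$ and $\theta_0$.
\end{proposition}

The proof is given in Appendix~\ref{sec:app}.

\subsection{Outline of the Convergence Proof}

As in \cite{RSS}, the starting point is the identity $\dot\J_s=-\Q(\uh_s)$. From there, \cite{RSS} uses energy estimates for the adjoint and for a second adjoint system. These are not available for \eqref{eq:adj}. The sources $g_s$ may be unbounded as $s\to\infty$, so the coefficients $a=F_{\xi_2}(z,\D u_s)$ have no known common modulus of continuity. Adjoint solutions for such coefficients can be very irregular \cite{Bauman}. Moreover, weak convergence of $\uh_s$ is of little use, since in \eqref{eq:dual} it is tested against $L_{u_s}v$, which changes with $s$.

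We prove instead that for every $\eps>0$
\[
\|\uh\|_1\le\eps\|u-h\|_\m+M(\eps)\Q(\uh)^{1/2},
\]
where $M(\eps)$ depends on $F$ only through $\nu$ and $K$. An $L_1$ bound can be tested against any bounded function, and this gives parts (i) and (ii) of Theorem~\ref{thm:main}. For part (iii) we test the adjoint equation with $u$ itself and use $L_uu=g+E$. The term with $g$ has a favorable sign after integration in $s$. The term with $E$ is controlled by $\|\uh\|_1$.

\section{The NN Integral Operator}\label{sec:nn}

The kernel $B_0$ is bounded, continuous and symmetric. Both of its summands are positive semi-definite, so
\begin{equation}\label{eq:Qlow}
\Q(\psi)\ge\int\langle\psi,\sigma_\omega\rangle^2\,d\mu_\omega\qquad\text{for }\psi\in L_1(D_T).
\end{equation}

\begin{lemma}\label{lem:nn}
Let $\gamma\in(0,1)$. For every $\delta\in(0,1)$ there is $A(\delta)<\infty$ such that
\begin{equation}\label{eq:nn}
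|\langle\psi,\phi\rangle|\le\|\phi\|_{C^\gamma}\big(\delta\|\psi\|_1+A(\delta)\Q(\psi)^{1/2}\big)\qquad\text{for all }\psi\in L_1(D_T),\ \phi\in C^\gamma.
\end{equation}
For $\sigma=\tanh$ and the two initializations in Theorem~\ref{thm:main}(iii), one can take $A(\delta)=C\delta^{-k_1}$ and $A(\delta)=C\exp(C\delta^{-k_1})$, respectively, for some $k_1>0$.
\end{lemma}

\begin{proof}
If the first claim fails, there are $\psi_n,\phi_n$ with $\|\psi_n\|_1=\|\phi_n\|_{C^\gamma}=1$ and $|\langle\psi_n,\phi_n\rangle|>\delta+n\Q(\psi_n)^{1/2}$. In particular $\Q(\psi_n)\to0$. Along a subsequence, $\phi_n$ converges uniformly and $\psi_n\,dz$ converges weakly-$*$ to a signed measure $\varsigma$ on $\DT$. Since $|\langle\psi_n,\phi_n\rangle|>\delta$, we have $\varsigma\ne0$. By \eqref{eq:Qlow} and Fatou's lemma, $\int\sigma_\omega\,d\varsigma=0$ for $\mu_\omega$-almost every $\omega$. By continuity and B2 this holds for every $\omega$. For bounded non-constant $\sigma$, only the zero measure has this property \cite[Theorem~5]{Hornik}. This is a contradiction.

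Now let $\sigma=\tanh$, and let $\mu_\omega$ have a density at least $\varpi(|\omega|)$ with $\varpi>0$ non-increasing. The function $\varrho(y)=\tanh(y+1)-\tanh y$ satisfies $0<\varrho(y)\le Ce^{-|y|}$. It is the convolution of $\operatorname{sech}^2$ with $1_{[-1,0]}$, so $c_\varrho=\int\varrho(y)e^{-iy}dy\ne0$. With $V(w,\eta)=\langle\psi,\sigma_{(w,\eta)}\rangle$, Fubini's theorem gives
\[
c_\varrho\int_{D_T}\psi(z)e^{iw\cdot z}\,dz=\int_\R\big(V(w,\eta+1)-V(w,\eta)\big)e^{-i\eta}\,d\eta .
\]
Let $R\ge1$ and $|w|\le R$. The range $|\eta|>(1+\sup_{D_T}|z|)R$ contributes at most $Ce^{-R}\|\psi\|_1$. On the remaining range we use the Cauchy--Schwarz inequality and \eqref{eq:Qlow}. Thus
\[
\int_{|w|\le R}\Big|\int_{D_T}\psi e^{iw\cdot z}dz\Big|\,dw\le CR^{d+1}e^{-R}\|\psi\|_1+CR^{\frac{d+2}2}\varpi(CR)^{-\frac12}\Q(\psi)^{\frac12}.
\]
Let $\|\phi\|_{C^\gamma}\le1$. Extend $\phi$ to $\R^{d+1}$ with $C^\gamma$ norm at most $C$ and support in a fixed ball. Convolve it with a Schwartz mollifier at scale $1/R$ whose Fourier transform is supported in $\{|w|\le R\}$. This changes $\phi$ by at most $CR^{-\gamma}$, and the result has Fourier transform bounded by $C$. Hence
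\[
|\langle\psi,\phi\rangle|\le CR^{-\gamma}\|\psi\|_1+CR^{\frac{d+2}2}\varpi(CR)^{-\frac12}\Q(\psi)^{\frac12}.
\]
The choice $R=(C/\delta)^{1/\gamma}$ gives both bounds on $A(\delta)$.
\end{proof}

\section{PDE Estimates}\label{sec:pde}

We call $L=\partial_t-a:\nabla^2-b\cdot\nabla-b_0$ \emph{admissible} if its coefficients are measurable, $\nu I\le a\le\nu^{-1}I$ and $|b|,|b_0|\le K$. We use three classical results. There are $C_0\ge1$ and $\gamma\in(0,1)$, depending only on $\nu,K,D,T$, such that the following hold for all admissible $L$.

\begin{enumerate}[label=(L\arabic*)]
\item \emph{Aleksandrov--Krylov maximum principle} \cite{Krylov}, \cite[Chapter~VII]{Lieberman}. For $v\in\W$ and every open cylinder $Z\subset D_T$ with parabolic boundary $\partial_{\rm par}Z$,
\[
\sup_Zv\le C_0\Big(\sup_{\partial_{\rm par}Z}v^++\|(Lv)^+\|_{L_p(Z)}\Big).
\]
\item \emph{Krylov--Safonov estimate up to the boundary} \cite{KS}, \cite[Chapter~VII]{Lieberman}. For $v\in\W_0$,
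\[
\|v\|_{C^\gamma}\le C_0\|Lv\|_\infty .
\]
\item \emph{Sobolev theory} \cite[Chapter~IV, \S\S9--10]{LSU}. Let $a\in C(\DT)$ and $\frac32<k<\infty$. For $\phi\in L_k(D_T)$, the equation $Lv=\phi$ has a unique solution $v\in W^{1,2}_k(D_T)$ vanishing on $\Gamma_T$, and $\|v\|_{W^{1,2}_k}\le C(a,K,k,D_T)\|\phi\|_k$. The corresponding interior estimate, with $\|v\|_k$ added on the right, uses only the local modulus of continuity of $a$.
\end{enumerate}

For $u_1,u_2\in\W$, integration of $F_\xi$ along the segment from $\D u_2$ to $\D u_1$ gives
\begin{equation}\label{eq:mv}
\CP[u_1]-\CP[u_2]=L(u_1-u_2)\quad\text{for some admissible }L.
\end{equation}
By (L1) and (L2), classical solutions $u,u_1,u_2$ with sources $g,g_1,g_2$ therefore satisfy
\begin{equation}\label{eq:lip}
\|u\|_\infty\le C(1+\|g\|_p),\qquad\|u_1-u_2\|_{C^\gamma}\le C_0\|g_1-g_2\|_\infty .
\end{equation}
For the first bound, compare $u$ with the zero function. The second shows that classical solutions are unique.

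\begin{lemma}[Solution operator and adjoint]\label{lem:green}
Let $L$ be admissible with $a$ continuous in the open set $D_T$. For each $\phi\in L_p(D_T)$ there is a unique $G\phi\in\W_0$ with $LG\phi=\phi$, and $\|G\phi\|_\infty\le C_0\|\phi\|_p$. Every classical solution $u$ has a unique adjoint, and
\begin{equation}\label{eq:adjbound}
\|\uh\|_1+\|\uh\|_{p'}\le C\|u-h\|_\m .
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness and the bound follow from (L1). Let $\phi$ be bounded. Choose $\chi_n\in C_c(D_T;[0,1])$ equal to one on an exhausting sequence of compact sets, and replace $a$ by $\chi_na+(1-\chi_n)I$. By (L3) the modified equation has a solution $v_n\in\W_0$. By (L2) and the interior estimate, a subsequence converges uniformly and weakly in $W^{1,2}_{p,\rm loc}$. The limit is $G\phi$. General $\phi\in L_p$ are handled by approximation, using (L1) and the interior estimate.

For $L=L_u$, condition \eqref{eq:dual} says that $\uh$ represents the functional $\phi\mapsto(u-h,G\phi)_\m$ on $L_p(D_T)$. This functional has norm at most $C\|u-h\|_\m$.
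\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $L_n$ be admissible and let $w_n\in\W_0$ be equicontinuous on $\DT$. If $L_nw_n\to0$ in $L_{p,\rm loc}(D_T)$, then $w_n\to0$ uniformly.
\end{lemma}

\begin{proof}
Let $Z=(\delta,T-\delta)\times\{x\in D:\operatorname{dist}(x,\partial D)>\delta\}$, and let $\iota$ be a common modulus of continuity. Then $|w_n|\le\iota(\delta)$ on $\partial_{\rm par}Z$, so (L1) gives $\limsup_n\sup_Z|w_n|\le C_0\iota(\delta)$. Every point of $\DT$ lies within distance $\delta$ of $Z\cup\Gamma_T$. Hence $\limsup_n\|w_n\|_\infty\le(C_0+1)\iota(\delta)$, and we let $\delta\to0$.
\end{proof}

\section{Decay of the Loss}\label{sec:decay}

\begin{lemma}[Derivative of the loss]\label{lem:diff}
Let $s\mapsto g_s$ be a $C^1$ curve in $C(\DT)$ along which \eqref{eq:pde} has classical solutions $u_s$. Then $\J_s$ is differentiable, and $\dot\J_s=\langle\uh_s,\dot g_s\rangle$.
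\end{lemma}

\begin{proof}
Let $v\in\W_0$ solve $L_{u_s}v=\dot g_s$, and put $w_\delta=(u_{s+\delta}-u_s-\delta v)/\delta$. By \eqref{eq:lip} these functions are equicontinuous for small $|\delta|$. By \eqref{eq:mv}, applied to $u_{s+\delta}$ and $u_s+\delta v$, there are admissible $L_\delta$ with
\[
L_\delta w_\delta=\frac{g_{s+\delta}-g_s}{\delta}-\frac{\CP[u_s+\delta v]-\CP[u_s]}{\delta}.
\]
The last quotient is bounded by $|\partial_tv|+C|\D v|\in L_{p,\rm loc}$ and converges almost everywhere to $L_{u_s}v=\dot g_s$. Thus $L_\delta w_\delta\to0$ in $L_{p,\rm loc}$, and $w_\delta\to0$ uniformly by Lemma~\ref{lem:stab}. It follows that $\dot\J_s=(u_s-h,v)_\m$, which equals $\langle\uh_s,\dot g_s\rangle$ by \eqref{eq:dual}.
\end{proof}

In particular, \eqref{eq:gd} is gradient descent for \eqref{eq:loss}. Along an infinite-width trajectory, $\dot g_s=-T_{B_0}\uh_s$ is continuous in $C(\DT)$, because $T_{B_0}:L_{p'}\to C(\DT)$ is compact. With $\Q_s=\Q(\uh_s)$, Lemma~\ref{lem:diff} and \eqref{eq:adjbound} give
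\begin{equation}\label{eq:decay}
\dot\J_s=-\Q_s\le0,\qquad\int_0^\infty\Q_s\,ds\le\J_0,\qquad\sup_s\|\dot g_s\|_\infty\le C.
\end{equation}

\section{The Functional $\Q$ Controls the Adjoint}\label{sec:key}

Lemma~\ref{lem:nn} controls $\uh$ only against H\"older functions, whereas $\|\uh\|_1$ requires the test function $\operatorname{sign}\uh$. The resolvent of $L_u$ splits this function into a H\"older part and a part whose effect on the solution is small.

\begin{proposition}\label{prop:key}
For every $\eps\in(0,1]$ there is $M(\eps)<\infty$ such that every classical solution $u$, whatever its source, satisfies
\begin{equation}\label{eq:key}
\|\uh\|_1\le\eps\|u-h\|_\m+M(\eps)\Q(\uh)^{1/2}.
\end{equation}
One can take $M(\eps)=C_1\eps^{-1}A(\eps/C_1)$, where $C_1$ depends only on $\nu,K,D,T$ and the total mass $|\m|$.
\end{proposition}

\begin{proof}
Let $L=L_u$ have solution operator $G$. Put $\phi=\operatorname{sign}\uh$ and $\lambda=\eps^{-1}\max\{2K,4|\m|^{1/2}\}$. The function $v=e^{-\lambda t}G(e^{\lambda t}\phi)\in\W_0$ solves
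\[
Lv+\lambda v=\phi .
\]
Since $|\phi|\le1$ and $b_0\le K$, we have $L\big(e^{\lambda t}(\pm v-(\lambda-K)^{-1})\big)\le0$. By (L1),
\[
\|v\|_\infty\le(\lambda-K)^{-1}\le2/\lambda .
\]
Consequently $|Lv|=|\phi-\lambda v|\le3$, and (L2) gives $\|v\|_{C^\gamma}\le3C_0$. Using \eqref{eq:dual} and then \eqref{eq:nn}, we obtain
\begin{align*}
\|\uh\|_1&=\langle\uh,Lv\rangle+\lambda\langle\uh,v\rangle=(u-h,v)_\m+\lambda\langle\uh,v\rangle\\
&\le\frac\eps2\|u-h\|_\m+3C_0\lambda\big(\delta\|\uh\|_1+A(\delta)\Q(\uh)^{1/2}\big).
\end{align*}
Choose $\delta=(6C_0\lambda)^{-1}$ and absorb $\frac12\|\uh\|_1$ into the left-hand side.
\end{proof}

\section{Convergence of the Solution and the Adjoint}\label{sec:conv}

We write $r=u-h$ for the residual. Let $\mathcal X$ be the set of restrictions to $\DT$ of functions in $C_c^\infty((0,\infty)\times D)$. It is contained in $\W_0$ and is dense in $L_2(\m)$.

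\subsection{Weak Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Monotonicity of the loss was shown in \eqref{eq:decay}. Fix $w\in\mathcal X$ and let $y(s)=(r_s,w)_\m$. By \eqref{eq:lip} and \eqref{eq:decay}, $y$ is Lipschitz on $[0,\infty)$. We have $|L_{u_s}w|\le C_w$ uniformly in $s$, so \eqref{eq:dual} and \eqref{eq:key} give
\[
\int_s^{s+1}|y(s')|\,ds'\le C_w\Big(\eps\sqrt{2\J_0}+M(\eps)\Big(\int_s^{s+1}\Q_{s'}\,ds'\Big)^{1/2}\Big).
\]
Letting $s\to\infty$ and then $\eps\to0$ shows that the left-hand side tends to zero. Since $y$ is Lipschitz, $y(s)\to0$. The residuals are bounded in $L_2(\m)$ and $\mathcal X$ is dense, so $r_s\rightharpoonup0$.

Next, $\|\uh_s\|_1=(r_s,v_s)_\m$, where $v_s\in\W_0$ solves $L_{u_s}v_s=\operatorname{sign}\uh_s$. By (L2) the $v_s$ lie in a compact subset of $L_2(\m)$. Hence $\|\uh_s\|_1\to0$.
\end{proof}

\subsection{Exponential Convergence for Finitely Many Measurements}

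\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $z_1,\dots,z_n$ be the atoms of $\m$, and fix $w_j\in\mathcal X$ with $w_j(z_l)=\delta_{jl}$. For any classical solution, test \eqref{eq:dual} with $\sum_jr(z_j)w_j$. This gives $\|r\|_\m\le C_2\|\uh\|_1$ with $C_2\ge1$ independent of the solution. Proposition~\ref{prop:key} with $\eps=1/(2C_2)$ yields $\|r\|_\m\le2C_2M(\eps)\Q(\uh)^{1/2}$. Thus there is $\kappa>0$ with
\begin{equation}\label{eq:PL}
\Q(\uh)\ge\kappa\J\qquad\text{for every classical solution.}
\end{equation}
The claim follows from \eqref{eq:decay}.
\end{proof}

\subsection{Strong Convergence and Rates}

For $v\in C^2(\DT)$ put $\err(v)=\|v-h\|_\m+\sup_{\Gamma_T}|v-f|$. Then $\inf_v\err(v)=0$: take the sum of a polynomial that is uniformly close to $f$ and an element of $\mathcal X$ that is close to $h-f$ in $L_2(\m)$.

\begin{lemma}\label{lem:avg}
Let Assumption~\ref{ass:E} hold and let $\bar\J<\infty$. There are $C<\infty$ and $\vartheta\in(0,1]$ with the following property. Suppose that a training trajectory of finite or infinite width has non-increasing loss, $\J_0\le\bar\J$ and $\int_0^S\Q(\uh_s)\,ds\le\bar\J+1$. Then, for all $v\in C^2(\DT)$ and $\eps\in(0,1]$,
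\begin{equation}\label{eq:avg}
2\J_S\le\frac1S\int_0^S\langle\uh_s,g_s\rangle\,ds+C\big(n^\vartheta+\|v\|_{C^2}\,n+\err(v)\big),\qquad n=\eps+\frac{M(\eps)}{\sqrt S}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: An identity at fixed training time.}
We drop the index $s$. Let $G$ be the solution operator of $L=L_u$, and write $E=E(z,\D u)$. This function is bounded under E1 and under E2, and $Lu=g+E$. The function $y=u-v-G(g+E-Lv)$ satisfies $Ly=0$ and equals $f-v$ on $\Gamma_T$. By (L1), $\|y\|_\infty\le C_0\err(v)$. Hence, by \eqref{eq:dual},
\begin{equation}\label{eq:euler}
\begin{aligned}
2\J&=\langle\uh,g+E-Lv\rangle+(r,y+v-h)_\m\\
&\le\langle\uh,g\rangle+\langle\uh,E\rangle+C\|v\|_{C^2}\|\uh\|_1+C\err(v).
\end{aligned}
\end{equation}

\textbf{Step 2: The Euler defect.}
We claim that $|\langle\uh,E\rangle|\le C\|\uh\|_1^\vartheta$. Under E1 this holds with $\vartheta=1$. Under E2, fix $k\in(\frac32,2)$ so close to $2$ that $W^{1,2}_k(D_T)$ embeds into $L_2(D_T)$. The matrix $a\in C(\DT)$ does not depend on $u$. For bounded $\phi$, (L3) therefore gives $|\langle\uh,\phi\rangle|\le\|r\|_2\|G\phi\|_2\le C\|\phi\|_k$. So $\|\uh\|_{k'}\le C$ for the conjugate exponent $k'>2$. By interpolation, $\|\uh\|_2\le C\|\uh\|_1^\vartheta$ for some $\vartheta\in(0,1)$. Since $\|E\|_2\le C(1+\|u\|_2)\le C$, the claim follows.

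\textbf{Step 3: Averaging.}
By \eqref{eq:key}, $\|\uh_s\|_1\le\eps\sqrt{2\bar\J}+M(\eps)\Q(\uh_s)^{1/2}$. The mean of the right-hand side over $[0,S]$ is at most $Cn$. Now average \eqref{eq:euler} over $[0,S]$, and use Jensen's inequality and $\J_S\le\J_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $U_s=\int_0^s\uh_{s'}\,ds'$, so that $g_s=-T_{B_0}U_s$. By the symmetry of the kernel,
\begin{equation}\label{eq:sign}
-\int_0^S\langle\uh_s,T_{B_0}U_s\rangle\,ds=-\tfrac12\Q(U_S)\le0 .
\end{equation}
The integral in \eqref{eq:avg} can thus be dropped. Let $S\to\infty$, then $\eps\to0$, and then take the infimum over $v$. This gives $\J_S\to0$.

Now let $h$ be H\"older continuous with exponent $\gamma_2\in(0,1]$ and $h=f$ on $\Gamma_T$. Extension and mollification at scale $\delta\le1$ give $v$ with $\err(v)\le C\delta^{\gamma_2}$ and $\|v\|_{C^2}\le C\delta^{-2}$. If $n\le1$, the choice $\delta=n^{1/4}$ yields $\J_S\le Cn^{\min\{\vartheta,\gamma_2/4\}}$. By Lemma~\ref{lem:nn} and Proposition~\ref{prop:key}, in the two cases $M(\eps)\le C\eps^{-k_2}$ and $M(\eps)\le C\exp(C\eps^{-k_2})$ for some $k_2>0$. For large $S$ take $\eps=S^{-1/(4k_2)}$ and $\eps=(4C/\log S)^{1/k_2}$, respectively. Then $n\le\eps+CS^{-1/4}$, and both rates follow. Bounded $S\ge2$ are covered by enlarging $C$.
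\end{proof}

\subsection{Convergence in the Finite-Width Regime}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\textbf{Step 1: The perturbed dynamics.}
Let $\mu^N_s$ be the empirical measure of the parameters, and put
\[
\delta_N=N^{\beta-1}+\|g^N_{\theta_0}\|_p+\|B(\mu_0^N)-B_0\|_{L_p(D_T\times D_T)} .
\]
At each point, the last two functions are normalized sums of bounded, centered, independent variables. The Marcinkiewicz--Zygmund inequality gives $\mathbb E\delta_N\le C(N^{\beta-1}+N^{1/2-\beta})\to0$. It suffices to prove the claims on the event $\delta_N\le\delta$, for a small $\delta\in(0,1]$ that does not depend on $N$.

By \eqref{eq:gd}, $\dot g_s=-T_{B(\mu^N_s)}\uh_s$. This kernel is positive semi-definite, so the loss is non-increasing by Lemma~\ref{lem:diff}. By \eqref{eq:lip}, $\J_0\le\bar\J$ for a constant $\bar\J$. Let $\ell_s=\int_0^s\J_{s'}^{1/2}ds'$. From \eqref{eq:gd} and \eqref{eq:adjbound},
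\[
|\dot c^i_s|\le C\delta\J_s^{1/2},\qquad|\dot\omega^i_s|\le C\delta|c^i_s|\J_s^{1/2}.
\]
As long as $\delta\ell_s\le1$, the weights $c^i_s$ stay bounded and each neuron travels a distance of at most $C\delta\ell_s$. By B1, $\|B(\mu^N_s)-B_0\|_{L_p}\le C\delta(1+\ell_s)$. Together with \eqref{eq:adjbound} and Lemma~\ref{lem:diff}, this gives
\begin{equation}\label{eq:pert}
\|\dot g_s+T_{B_0}\uh_s\|_p\le C\delta(1+\ell_s)\J_s^{1/2},\qquad\dot\J_s\le-\Q(\uh_s)+C\delta(1+\ell_s)\J_s .
\end{equation}

\textbf{Step 2: Proof of (i).}
Let $\bar\ell=1+4\bar\J^{1/2}/\kappa$. Choose $\delta$ with $\delta\bar\ell\le1$ and $C\delta(1+\bar\ell)\le\kappa/2$. While $\ell_s\le\bar\ell$, \eqref{eq:PL} and \eqref{eq:pert} give $\J_s\le e^{-\kappa s/2}\J_0$, and hence $\ell_s\le\bar\ell-1$. By continuity both bounds hold for all $s$. The curve $\theta_s$ has finite length, so it converges.

\textbf{Step 3: Proof of (ii).}
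Choose $v$, then $\eps$, then $S$, such that the term $C(\cdots)$ in \eqref{eq:avg} is at most $\eps_1$. On $[0,S]$ we have $\ell_s\le S\bar\J^{1/2}$, so \eqref{eq:pert} applies if $\delta$ is small. It gives
\[
\int_0^S\Q(\uh_s)\,ds\le\bar\J+C_S\delta,\qquad\sup_{s\le S}\|g_s+T_{B_0}U_s\|_p\le C_S\delta,
\]
where $U_s=\int_0^s\uh_{s'}\,ds'$ and $C_S$ depends on $S$ but not on $N$. By \eqref{eq:sign} and \eqref{eq:adjbound}, the first term on the right of \eqref{eq:avg} is at most $C_S\delta$, after enlarging $C_S$. If $C_S\delta\le\min\{1,\eps_1\}$, Lemma~\ref{lem:avg} gives $\J_S\le\eps_1$. Monotonicity extends this bound to all $s\ge S$.
\end{proof}

\section{A Trajectory Whose Loss Does Not Vanish}\label{sec:counter}

We prescribe a residual that concentrates at one point while its norm stays above one. We then find linearized operators for which this motion is the gradient flow, and recover the nonlinearity from them.

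\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $D=(-\pi,\pi)$, $T=4$ and $f=0$. Let $\m$ be the length measure on $\Sigma=[1,3]\times\{0\}$, and put $z_*=(2,0)$ and $U=(\frac12,\frac72)\times(-1,1)$. Let $\mathcal N$ be the standard Gaussian measure on $\R^3$. For a small $\varkappa>0$ to be fixed later, take
\[
\sigma=\sin,\qquad\mu_c=\delta_0,\qquad\mu_\omega=\frac{\delta_{(0,1,0)}+\varkappa\mathcal N}{1+\varkappa}.
\]
Assumption~\ref{ass:B} holds. With $\psi^\circ(t,x)=\sin x$,
\begin{equation}\label{eq:ck}
(1+\varkappa)T_{B_0}\uh=\langle\uh,\psi^\circ\rangle\psi^\circ+\varkappa\int\langle\uh,\sigma_\omega\rangle\sigma_\omega\,d\mathcal N(\omega).
\end{equation}
Let $H=\partial_t-\partial_x^2$, and let $G_b$ be the solution operator of $H-b\partial_x$. Here $p=2$. For $b$ in a bounded subset of $L_\infty$, the operators $G_b:L_2\to C(\DT)$ are uniformly bounded. They are Lipschitz in $b$, by (L3) and
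\begin{equation}\label{eq:res}
G_{b_1}-G_{b_2}=G_{b_1}(b_1-b_2)\partial_xG_{b_2}.
\end{equation}
The function $G_0\psi^\circ=(1-e^{-t})\sin x$ vanishes at $x=0$, and its $x$-derivative exceeds $\frac15$ on $U$.

\textbf{Step 1: The residual.}
Fix $R,\zeta\in C_c^\infty(-1,1)$ with $\int R=\int yR(y)\,dy=0$, $\int R^2=1$ and $\zeta(0)=1$. For $0<\lambda\le\frac12$ put $y=(t-2)/\lambda^2$, $\rho_\lambda=\exp(4\lambda^{1/4})$, and
\[
r_\lambda(t)=\rho_\lambda\lambda^{-1}R(y),\qquad w_\lambda(t,x)=\lambda^3\big[(1-\lambda^{1/4})R(y)+2yR'(y)\big]\zeta(x/\lambda).
\]
Direct computation, using $\int2yRR'\,dy=-1$, gives
\begin{equation}\label{eq:cr}
\|r_\lambda\|_\m=\rho_\lambda,\qquad w_\lambda(\cdot,0)=-\frac{\lambda^5}{\rho_\lambda}\,\partial_\lambda r_\lambda,\qquad(r_\lambda,w_\lambda)_\m=-\rho_\lambda\lambda^{17/4}.
\end{equation}
Moreover $\|r_\lambda\|_{L_1(\m)}\le C\lambda$, $|\partial_xw_\lambda|\le C\lambda^2$ and $|Hw_\lambda|\le C\lambda$. The function $w_\lambda$ is supported in $Z_\lambda=\{|t-2|<\lambda^2,\ |x|<\lambda\}$, which has area $4\lambda^3$.

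\textbf{Step 2: The drift.}
Fix $\chi\in C_c^\infty(U)$ with $\chi=1$ on $\Sigma$. Let $\mathcal B$ be the closed ball of radius $\eps_0$ around $\psi^\circ$ in $C^{10}(\DT)$. For $\psi\in\mathcal B$ and $\lambda\le\lambda_0$ define
\[
\bar v(t,x)=G_0\psi(t,x)-\chi(t,x)\,G_0\psi(t,0),\qquad v=\bar v+w_\lambda .
\]
By the interior Schauder estimates \cite[Chapter~IV]{LSU}, the linear map $\psi\mapsto\bar v$ is bounded into $C^5(\overline U)$. For small $\eps_0$ and $\lambda_0$ we therefore have $\partial_x\bar v\ge\frac1{10}$ and $\partial_xv\ge\frac1{10}$ on $U$. Put
\[
\bar b=\frac{H\bar v-\psi}{\partial_x\bar v},\qquad b=\frac{Hv-\psi}{\partial_xv}\qquad\text{in }U,
\]
and extend both by zero. They vanish outside a fixed compact subset of $U$. The maps $\psi\mapsto\bar b\in C^3$ and $\psi\mapsto b\in C(\DT)$ are bounded and Lipschitz on $\mathcal B$, uniformly in $\lambda$. With $L=H-b\partial_x$, the construction gives
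\begin{equation}\label{eq:cv}
v=G_b\psi,\qquad v=w_\lambda\ \text{ on }\Sigma,\qquad Lw_\lambda=(b-\bar b)\,\partial_x\bar v .
\end{equation}

\textbf{Step 3: The normalized adjoint.}
For $\phi\in C^3(\DT)$ define
\[
\Lambda_{\lambda,\psi}(\phi)=-\rho_\lambda^{-1}\lambda^{-17/4}\,(r_\lambda,G_b\phi)_\m .
\]
Let $V=G_{\bar b}\phi$, and let $Y=\partial_xV/\partial_x\bar v$ on $\overline U$. The interior Schauder estimates bound $V$ by $C\|\phi\|_{C^3}$ in the parabolic H\"older space of order $9/2$ on $\overline U$. By \eqref{eq:res}, they also show that $V$ is Lipschitz in $\psi$ in this norm. Hence $V\in C^2(\overline U)$ and $Y\in C^1(\overline U)$ are bounded and Lipschitz functions of $\psi\in\mathcal B$, with constants $C\|\phi\|_{C^3}$.

By \eqref{eq:cv}, $LV=\phi-(b-\bar b)\partial_xV=\phi-YLw_\lambda$. Therefore
\[
G_b\phi=V+Y(z_*)w_\lambda+G_b\big[(Y-Y(z_*))Lw_\lambda\big],
\]
and \eqref{eq:cr} gives
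\begin{equation}\label{eq:cL}
\Lambda_{\lambda,\psi}(\phi)=Y(z_*)-\frac{(r_\lambda,V)_\m+\big(r_\lambda,G_b[(Y-Y(z_*))Lw_\lambda]\big)_\m}{\rho_\lambda\lambda^{17/4}} .
\end{equation}
Since $R$ has two vanishing moments, $|(r_\lambda,V)_\m|\le C\lambda^5\|V\|_{C^2(\overline U)}$. On $Z_\lambda$ we have $|Y-Y(z_*)|\le C\lambda\|Y\|_{C^1(\overline U)}$ and $|Lw_\lambda|\le C\lambda$. The second term of the numerator is thus at most
\[
C\|r_\lambda\|_{L_1(\m)}\,\|(Y-Y(z_*))Lw_\lambda\|_2\le C\lambda^{9/2}\|Y\|_{C^1(\overline U)} .
\]
Both exponents exceed $17/4$. The terms in \eqref{eq:cL} depend on $\psi$ only through $V$, $Y$, $G_b$ and the coefficient $b$ in $Lw_\lambda$, and they are affine in each of these separately. The same estimates therefore apply to differences, one factor at a time. Uniformly in $\lambda\le\lambda_0$ and $\psi,\psi_1,\psi_2\in\mathcal B$, we obtain
\begin{equation}\label{eq:cLip}
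|\Lambda_{\lambda,\psi}(\phi)|\le C\|\phi\|_{C^3},\qquad|\Lambda_{\lambda,\psi_1}(\phi)-\Lambda_{\lambda,\psi_2}(\phi)|\le C\|\psi_1-\psi_2\|_{C^{10}}\|\phi\|_{C^3}.
\end{equation}
By \eqref{eq:cr} and \eqref{eq:cv}, $\Lambda_{\lambda,\psi}(\psi)=1$. After decreasing $\eps_0$, we thus have $\Lambda_{\lambda,\psi}(\psi^\circ)\ge\frac12$ for all $\psi\in\mathcal B$.

\textbf{Step 4: The descent direction.}
Define
\[
\Phi_\lambda(\psi)=\psi^\circ+\frac{\varkappa}{\Lambda_{\lambda,\psi}(\psi^\circ)}\int\Lambda_{\lambda,\psi}(\sigma_\omega)\,\sigma_\omega\,d\mathcal N(\omega).
\]
None of the constants above depends on $\varkappa$, and $\|\sigma_\omega\|_{C^{10}}\le C(1+|\omega|)^{10}$. By \eqref{eq:cLip} we can fix $\varkappa$ so small that $\Phi_\lambda$ maps $\mathcal B$ into itself with Lipschitz constant $\frac12$, for every $\lambda\in(0,\lambda_0]$. For fixed $\psi$, $\Phi_\lambda(\psi)$ is continuous in $\lambda$. Hence so is the fixed point $\psi_\lambda$ of $\Phi_\lambda$.

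\textbf{Step 5: The nonlinearity.}
Let $\lambda(\ell)$, $\ell\ge0$, solve $\lambda'=-\lambda^5/\rho_\lambda$ with $\lambda(0)=\lambda_0$. It stays in $(0,\lambda_0]$. Let $v_\ell$ and $b_\ell$ be the functions of Step~2 for $\lambda=\lambda(\ell)$ and $\psi=\psi_{\lambda(\ell)}$. Put
\[
g_\ell=\int_0^\ell\psi_{\lambda(\ell')}\,d\ell',\qquad u_\ell=\int_0^\ell v_{\ell'}\,d\ell' .
\]
For $z\in U$, the map $\ell\mapsto\partial_xu_\ell(z)$ starts at zero and has derivative at least $\frac1{10}$. So $\partial_xu_\ell(z)=\max\{\xi_1,0\}$ has a unique solution $\ell=\ell(z,\xi_1)$, and this solution is continuous in $(z,\xi_1)$. Define
\[
q(z,\xi_1)=\int_0^{\xi_1}b_{\ell(z,\xi')}(z)\,d\xi'\quad\text{for }z\in U,\qquad q(z,\xi_1)=0\quad\text{for }z\notin U .
\]
Then $q_{\xi_1}$ is bounded and continuous, so $F=\xi_2+q(z,\xi_1)$ satisfies A2. A change of variables gives
\[
q(z,\partial_xu_\ell)=\int_0^\ell b_{\ell'}\,\partial_xv_{\ell'}\,d\ell'=Hu_\ell-g_\ell .
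\]
Thus $u_\ell$ is the classical solution with source $g_\ell$, and $L_{u_\ell}=H-b_\ell\partial_x$.

\textbf{Step 6: The trajectory.}
Let $h(t,x)=-r_{\lambda_0}(t)\zeta(x)$. By \eqref{eq:cr} and \eqref{eq:cv}, $u_\ell-h=r_{\lambda(\ell)}$ on $\Sigma$. The adjoint is therefore given by $\langle\uh_\ell,\phi\rangle=(r_{\lambda(\ell)},G_{b_\ell}\phi)_\m$, and it is continuous in $\ell$. By \eqref{eq:ck} and the fixed point equation, with $\lambda=\lambda(\ell)$,
\[
-T_{B_0}\uh_\ell=k(\ell)\,\psi_\lambda=k(\ell)\,\partial_\ell g_\ell,\qquad k(\ell)=\frac{\rho_\lambda\lambda^{17/4}\Lambda_{\lambda,\psi_\lambda}(\psi^\circ)}{1+\varkappa}.
\]
The function $k$ is continuous, positive and bounded. So $\dot\ell=k(\ell)$, $\ell(0)=0$, has a solution on $[0,\infty)$. The family $(g_{\ell(s)},u_{\ell(s)},\uh_{\ell(s)})$ is an infinite-width training trajectory, and its loss is $\frac12\rho^2_{\lambda(\ell(s))}\ge\frac12$.
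\end{proof}

\appendix
\section{Existence of the NN-PDE Training Dynamics}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
In Steps 1 and 2 we may assume convexity, after replacing $u$ by $-u$.

\textbf{Step 1: Strong solutions.}
Let $k>d+2$. By Dong, Krylov and Li \cite[Theorem~1.1]{DKL}, the equation $\partial_tu=F_0(z,\nabla^2u)+F_1(z,\D u)$, with boundary data from $W^{1,2}_k(D_T)$, has a unique solution in $W^{1,2}_k(D_T)$ under the following conditions.
\begin{itemize}
\item $F_0$ and $F_0+F_1$ are uniformly elliptic and convex in $\xi_2$.
\item $F_0$ is positively homogeneous of degree one in $\xi_2$. For $|\xi_2|=1$, its mean oscillation in $z$ on small cylinders is sufficiently small.
\item $F_1$ is Lipschitz in $(\xi_0,\xi_1)$ and non-increasing in $\xi_0$. Uniformly in $z$, it satisfies $|F_1|\le o(|\xi_2|)+C(1+|\xi_0|+|\xi_1|)$.
\end{itemize}
The norm of the solution is bounded in terms of these data.

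As in \cite[Remark~1.1]{DKL}, let $F_0(z,\xi_2)=\lim_{\lambda\to\infty}F(z,0,0,\lambda\xi_2)/\lambda$. The limit exists by convexity. It is uniform on $\DT\times\{|\xi_2|=1\}$ by equicontinuity, and it is H\"older continuous in $z$. The substitution $u=e^{Kt}\widetilde u$ leaves $F_0$ unchanged and makes the remainder non-increasing in $\xi_0$. The conditions therefore hold, once $F$ is extended in $z$ by a Lipschitz retraction of a neighborhood onto $\DT$. So \eqref{eq:pde} has a solution $u\in W^{1,2}_k(D_T)$ for every bounded $g$. By embedding, $u$ and $\nabla u$ are H\"older continuous, with norms controlled by $\|g\|_\infty$.

\textbf{Step 2: Classical solutions.}
Let $g$ be Lipschitz. The function $\widetilde F(z,\xi_2)=F(z,u(z),\nabla u(z),\xi_2)+g(z)$ is uniformly elliptic and convex in $\xi_2$. For some $\gamma_3>0$ it satisfies
\[
|\widetilde F(z,\xi_2)-\widetilde F(z',\xi_2)|\le C|z-z'|^{\gamma_3}(1+|\xi_2|).
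\]
For such $\widetilde F$, the Evans--Krylov theorem and Wang's interior Schauder estimate \cite{Wang} state that bounded viscosity solutions of $\partial_tu=\widetilde F(z,\nabla^2u)$ have locally H\"older continuous $\partial_tu$ and $\nabla^2u$. The local bounds depend only on the constants above, on $\sup|\widetilde F(\cdot,0)|$ and on $\sup|u|$. A solution in $W^{1,2}_k$ is a viscosity solution. Hence $u$ is classical, with interior bounds that are uniform over bounded sets of Lipschitz sources.

\textbf{Step 3: Continuity of the adjoint.}
Write $\uh[g]$ for the adjoint that belongs to the source $g$. Let $g_n\to g$ uniformly, with bounded Lipschitz constants. By \eqref{eq:lip} and Step~2, $u_n\to u$ uniformly and $\D u_n\to\D u$ locally uniformly. Let $G_n$ and $G$ be the solution operators of $L_{u_n}$ and $L_u$. For bounded $\phi$,
\[
L_{u_n}(G_n\phi-G\phi)=(L_u-L_{u_n})G\phi\to0\quad\text{in }L_{p,\rm loc}(D_T).
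\]
By (L2) and Lemma~\ref{lem:stab}, $G_n\phi\to G\phi$ uniformly. With \eqref{eq:dual} and \eqref{eq:adjbound}, this gives $\uh[g_n]\rightharpoonup\uh[g]$ in $L_{p'}$. In particular, $T_{B_0}\uh[g_n]\to T_{B_0}\uh[g]$ uniformly.

\textbf{Step 4: The trajectories.}
Since $\mu_\omega$ has a first moment, $B_0$ is Lipschitz. By \eqref{eq:lip} and \eqref{eq:adjbound}, the Lipschitz norm of $T_{B_0}\uh[g]$ is at most $C(1+\|g\|_\infty)$. Define the delayed approximations
\[
g^n_s=-\int_0^sT_{B_0}\uh\big[g^n_{(s'-1/n)^+}\big]\,ds' .
\]
By Gr\"onwall's inequality they are uniformly Lipschitz in $(s,z)$ on $[0,S]\times\DT$, for every $S$. A subsequence converges locally uniformly. By Step~3, the limit solves \eqref{eq:limit} and its adjoint is weakly continuous in $s$.

For finite $N$, the right-hand side of \eqref{eq:gd} is continuous in $\theta$ by Step~3. Peano's theorem gives a local solution. By Lemma~\ref{lem:diff}, $\dot\J_s=-N^{1-2\beta}|\dot\theta_s|^2$. Hence $|\theta_s-\theta_0|^2\le sN^{2\beta-1}\J_0$, and the solution extends to all $s\ge0$.
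\end{proof}

\end{document}
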